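# Multi-composed convex functions on Banach spaces: characterization and reduction to one layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions on a Banach space are multi-composed from monotone cone-convex mappings with closed epigraphs. They are the proper value functions of lower semicontinuous convex programs over Banach spaces, and each is a positive linear functional of a single epi-closed cone-convex mapping. The reduction to one mapping remains possible when the intermediate spaces must be separable, reflexive or finite-dimensional, and we characterize these three classes as well. As applications, we describe the four classes explicitly on $\mathbb R^n$, and we show that a separable Banach space is quasi-reflexive if and only if every epi-closed cone-convex mapping from the plane into it has a Borel domain.

*2020 Mathematics Subject Classification.* 52A41, 90C25, 46B10, 46B40.

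*Key words and phrases.* Multi-composed function, epi-closed mapping, value function, quasi-reflexive space.

## 1. Introduction

Multi-composed optimization problems were introduced in [8, 20], with applications to location theory and to fractional and entropy programming. Laghdir, Dali and Moustaid [12] obtained a qualification-free sequential formula for the subdifferential of
$$F=f+\varphi\circ\psi+g\circ h_1\circ\dots\circ h_p, \tag{1.1}$$
extending the formulas of [3, 19] for one inner mapping. In [12] the inner mappings are cone-convex and are only required to have closed epigraphs. Composition destroys this property, so $F$ need not be lower semicontinuous, and $h_1\circ\dots\circ h_p$ cannot simply be treated as one inner mapping. This raises two questions. Which functions have the form (1.1)? Does this class grow with $p$?

The closest results we know concern semicontinuity in finite dimensions. Pennanen [15] proved that $y^*\circ h$ is lower semicontinuous when $h$ is epi-closed and $y^*$ lies in the relative interior of the dual cone; see also [4, 7]. In infinite dimensions, a lifting from [12, 20] places (1.1) among the lower cs-closed functions of [1]. We are not aware of a converse. The second question has a linear precedent in Kaufman's theorem [9], by which a finite product of closed Hilbert space operators is a quotient of two bounded operators.

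We answer both questions. A proper function on a Banach space has the form (1.1) exactly when it equals $\inf_z\Phi(\cdot,z)$, where $\Phi$ is convex and lower semicontinuous and $z$ ranges over a Banach space. It then equals $y^*\circ h$ for one epi-closed cone-convex mapping $h$ and one positive linear functional $y^*$. So $p$ does not affect the class, but the type of the intermediate spaces does, as the following table shows. The middle column holds for functions on any Banach space, and the ordering cone there is part of the construction.

| Intermediate spaces | One mapping suffices, with values in | Proper convex functions obtained on $\mathbb R^n$ |
|---|---|---|
| arbitrary Banach | a Banach lattice depending on $F$ | all |
| separable | any given separable non-quasi-reflexive space | those with analytic epigraph |
| reflexive | any given infinite-dimensional reflexive space | those with $\sigma$-compact epigraph |
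| finite-dimensional | $\mathbb R^2$ | those with $\sigma$-compact domain, on which $F=\operatorname{cl}F$ |

The restriction in the second row is necessary. If the underlying space is separable and all intermediate spaces are separable and quasi-reflexive, then $F$ is Borel, whatever $p$ is.

Section 2 fixes the terminology. Section 3 constructs an epi-closed mapping from a value function. Section 4 contains the four characterizations. Section 5 applies them to functions on $\mathbb R^n$ and to quasi-reflexive spaces.

## 2. Notation, definitions and preliminary results

All spaces are real, $\mathbb N=\{1,2,\dots\}$, and $X$ is a Banach space. We write $\Gamma(X)$ for the set of proper, convex, lower semicontinuous functions on $X$, and $\delta_C$ for the indicator function of a set $C$.

A convex cone $K\ni0$ in a Banach space $Y$ defines the relation $y\le y'\iff y'-y\in K$. Its dual cone is $K^*$. Cones are not assumed pointed unless we say so. Put $Y^\bullet=Y\cup\{+\infty_Y\}$. For $h:X\to Y^\bullet$, let
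$$\operatorname{dom}h=h^{-1}(Y),\qquad \operatorname{epi}h=\{(x,y)\in\operatorname{dom}h\times Y: h(x)\le y\}.$$
We call $h$ a *layer* if $\operatorname{epi}h$ is nonempty, convex and closed, that is, if $h$ is proper, $K$-convex and $K$-epi closed. Then $K$ is closed, because $h(x)+K$ is a section of $\operatorname{epi}h$. A composition is infinite outside the domain of its inner mapping.

**Definition 2.1.** Let $p\ge1$, let $Y_0,\dots,Y_p$ be Banach spaces ordered by convex cones $K_0,\dots,K_p$, and put $Y_{p+1}=X$ and $h_0=g$. The function (1.1) is *multi-composed*, with *intermediate spaces* $Y_0,\dots,Y_p$, if

- $f\in\Gamma(X)$, $\varphi\in\Gamma(Y_0)$ and $g\in\Gamma(Y_1)$;
- $\psi:X\to Y_0^\bullet$ and $h_i:Y_{i+1}\to Y_i^\bullet$ $(1\le i\le p)$ are layers;
- $\varphi,g,h_1,\dots,h_{p-1}$ are nondecreasing on their domains;
- $\psi(\operatorname{dom}\psi)\subseteq\operatorname{dom}\varphi$ and $h_i(\operatorname{dom}h_i)\subseteq\operatorname{dom}h_{i-1}$ $(1\le i\le p)$;
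- $\operatorname{dom}F=\operatorname{dom}f\cap\operatorname{dom}\psi\cap\operatorname{dom}h_p$ is nonempty.

These are the assumptions of [12, Section 4], except that we also allow $p=1$. Under them, $H_i:=h_i\circ\dots\circ h_p$ is $K_i$-convex with domain $\operatorname{dom}h_p$, and $F$ is convex.

Let $\mathcal M(X)$ be the set of multi-composed functions on $X$, with $p$ arbitrary. Its subsets $\mathcal M_{\rm sep}(X)$, $\mathcal M_{\rm ref}(X)$ and $\mathcal M_{\rm fin}(X)$ are obtained by requiring separable, reflexive and finite-dimensional intermediate spaces, respectively.

Let $\mathcal S(X,Y)$ be the set of functions $y^*\circ h$, where $h:X\to Y^\bullet$ is a layer for some pointed convex cone $K$, and $y^*\in K^*$. Such a function is multi-composed with $p=1$ and $Y_0=Y_1=Y$. If $Y$ embeds isomorphically in $Y'$, then $\mathcal S(X,Y)\subseteq\mathcal S(X,Y')$: transport the cone and extend the functional.

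**Lemma 2.2** ([12, Lemma 4.2]). *Let $F$ be multi-composed and $Z=Y_0\times\dots\times Y_p$. There is $\Phi\in\Gamma(X\times Z)$ such that $F(x)=\min_{z\in Z}\Phi(x,z)$ for all $x\in X$.*

*Proof.* With $y_{p+1}=x$, put
$$\Phi(x,y_0,\dots,y_p)=f(x)+\varphi(y_0)+g(y_1)+\delta_{\operatorname{epi}\psi}(x,y_0)+\sum_{i=1}^p\delta_{\operatorname{epi}h_i}(y_{i+1},y_i).$$
If this is finite, then $\psi(x)\le y_0$, and monotonicity gives $H_i(x)\le y_i$ for $i=p,\dots,1$. Hence $F(x)\le\Phi(x,z)$. For $x\in\operatorname{dom}F$, equality holds at $y_0=\psi(x)$, $y_i=H_i(x)$. ∎

A Banach space $Y$ is *quasi-reflexive* if $\dim Y^{**}/Y<\infty$. This property passes to quotients [5]. We need the following theorem of Davis and Johnson.

**Theorem 2.3** ([6]; see [13, Theorem 2.11]). *Every non-quasi-reflexive Banach space contains a basic sequence that is bounded away from zero and splits into infinitely many infinite subsequences whose partial sums are uniformly bounded.*

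## 3. Value functions as scalarizations of one layer

We begin with an example. Order the space $c$ of convergent sequences coordinatewise, and let $h_2(x)=((1-kx)^+)_{k\in\mathbb N}$ with domain $[0,1]$. Let $h_1$ be the limit functional. Both are layers, but $h_1\circ h_2$ is
$$F_0(0)=1,\qquad F_0=0\ \text{ on }(0,1],\qquad F_0=+\infty\ \text{ elsewhere}, \tag{3.1}$$
which is not lower semicontinuous. Keeping the intermediate value does not help. For the product order, the epigraph of $(h_2,h_1\circ h_2)$ contains the points $(1/n,\mathbf 1,0)$ but not their limit.

The example also shows that a limit relation between coordinates can carry a function that is not semicontinuous. We shall impose such a relation at every node of a tree. Iterated limits of this kind are familiar from the Arhangel'skiĭ–Franklin space [2] and from the theory of weak-star sequential closures, where Theorem 2.3 is also used [13].

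Let $I$ be a directed set and $T$ the set of finite sequences in $I$, including the empty sequence $\emptyset$. We write $|s|$ for the length of $s\in T$, and $si$ for $s$ followed by $i\in I$. For $y:T\to\mathbb R$, consider the condition
$$\lim_{i\in I}y(si)=y(s)\qquad\text{for all }s\in T. \tag{3.2}$$

**Definition 3.1.** A function $y:T\to\mathbb R$ is *regular* if it satisfies (3.2), every net $(y(si))_{i\in I}$ is nonincreasing, and $\sup_s|y(s)|/(1+|s|)^2<\infty$. A Banach space $E$ of real functions on $T$ is *admissible* if its point evaluations are continuous, all its elements satisfy (3.2), and it contains all regular functions. We order $E$ pointwise.

**Lemma 3.2.**

1. *For every $I$ there is an admissible Banach lattice.*
2. *For $I=\mathbb N$, every non-quasi-reflexive Banach space contains an isomorphic copy of an admissible space.*
3. *For $I=\mathbb N$, there is an admissible Banach lattice that is isomorphic to $c_0$ as a Banach space.*

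*Proof.* (1) Take the functions satisfying (3.2) for which the norm $\sup_s2^{-|s|}|y(s)|$ is finite.

(2) For $s=(i_1,\dots,i_m)$, put $\varepsilon_s=4^{-(i_1+\dots+i_m)}$. At most $2^r$ sequences have sum $r$, so $\sum_s\varepsilon_s(2+|s|)^2<\infty$.

In Theorem 2.3, assign to each $s\in T$ its own subsequence $(e_{sk})_{k\in\mathbb N}$, and take $e_\emptyset$ from one further subsequence. Let $M$ bound the partial sums, let $Y'$ be the closed span of the $e_s$, and let $e_s^*$ be the coefficient functionals. For $z\in Y'$, define $y=Rz$ by
$$y(\emptyset)=e_\emptyset^*(z),\qquad y(sk)=y(s)+\varepsilon_s^{-1}e_{sk}^*(z).$$
The linear map $R$ is injective. Give $E=R(Y')$ the transported norm. Evaluations are continuous on $E$. Since the basis is bounded away from zero, the coefficients of $z$ tend to zero, and (3.2) follows.

Let $y$ be regular. For each $s$, the numbers $y(sk)-y(s)$ decrease to zero. By Abel summation, the series $z_s=\sum_k(y(sk)-y(s))e_{sk}$ converges, and
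$$\|z_s\|\le M\,(y(s1)-y(s))\le \text{const}\cdot(2+|s|)^2.$$
Thus $z=y(\emptyset)e_\emptyset+\sum_s\varepsilon_sz_s$ converges, and $Rz=y$.

(3) Apply this construction to the unit vectors of $c_0(T)$, and put $m_y(s)=\varepsilon_s\sup_k|y(sk)|$. For $y=Rz$ we have
$$m_y(\emptyset)\le2\|z\|,\qquad m_y(sk)\le \tfrac14 m_y(s)+\|z\|,$$
so $\|m_y\|_\infty\le2\|z\|$. If $z$ is finitely supported, then $y$ is bounded and $m_y\in c_0(T)$. By approximation, $m_y\in c_0(T)$ for every $z$.

Conversely, suppose that $y$ satisfies (3.2) and $m_y\in c_0(T)$. Put $z(\emptyset)=y(\emptyset)$ and $z(sk)=\varepsilon_s(y(sk)-y(s))$. Then $|z(\emptyset)|\le m_y(\emptyset)$, $|z(sk)|\le2m_y(s)$ and $\lim_kz(sk)=0$. Hence $z\in c_0(T)$, $Rz=y$ and $\|z\|\le2\|m_y\|_\infty$. This description shows that $E$ is a lattice and that $\|m_y\|_\infty$ is an equivalent lattice norm. ∎

**Theorem 3.3.** *Let $Z$ be a Banach space and $\Phi\in\Gamma(X\times Z)$, and assume that $F=\inf_{z}\Phi(\cdot,z)$ is proper. Let $(Z_i)_{i\in I}$ be a nondecreasing net of finite-dimensional subspaces with dense union in $Z$, and let $(\tau_i)_{i\in I}$ be a nonincreasing net in $(0,1]$ tending to zero. Then, for every admissible space $E$, there is a layer $h:X\to E^\bullet$ such that*
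$$\operatorname{dom}h=\operatorname{dom}F,\qquad h(x)(\emptyset)=F(x)\quad(x\in\operatorname{dom}F).$$

*Proof.* Give $U=Z\times\mathbb R$ the sum norm. Put $U_i=Z_i\times\mathbb R$, $\ell(z,t)=t$ and $C=\operatorname{epi}\Phi\subseteq X\times U$. The section $C_x=\{u:(x,u)\in C\}$ is nonempty exactly when $x\in\operatorname{dom}F$, and $F(x)=\inf_{C_x}\ell$.

Define continuous convex functions on $U$ by $\theta_\emptyset=\ell$ and
$$\theta_s(u)=\ell(u)+\tau_{i_1}\|u\|^2+\sum_{j=2}^m j\operatorname{dist}(u,U_{i_j}),\qquad s=(i_1,\dots,i_m).$$
For $x\in\operatorname{dom}F$, set
$$h(x)(s)=\inf_{u\in C_x}\theta_s(u).$$
Each coordinate is convex in $x$. The net $(\theta_{si})_i$ decreases pointwise to $\theta_s$, so $(h(x)(si))_i$ decreases to $h(x)(s)$. Moreover, for any $u\in C_x$,
$$F(x)\le h(x)(s)\le\|u\|^2+(1+|s|)^2\|u\|.$$
Thus $h(x)$ is regular and belongs to $E$. It remains to show that $\operatorname{epi}h$ is closed.

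Let $(x_n,y_n)\in\operatorname{epi}h$ converge to $(x,y)$. Fix $s=(i_1,\dots,i_m)$ with $m\ge1$, and fix $b>y(s)$. Using (3.2) repeatedly, choose $i_{m+1},i_{m+2},\dots$ so that
$$y(s_r)<b\quad\text{for all }r\ge m,\qquad\text{where }s_r=(i_1,\dots,i_r).$$
For each $r\ge m$, choose $n_r\ge r$ with $y_{n_r}(s_r)<b$, and then $u_r\in C_{x_{n_r}}$ with $\theta_{s_r}(u_r)<b$.

Since $\tau_{i_1}\|u_r\|^2-\|u_r\|<b$, the number $N=\sup_r\|u_r\|$ is finite. Consequently
$$\operatorname{dist}(u_r,U_{i_j})\le\frac{b+N}{j}\qquad(2\le j\le r).$$
For each $j$, therefore, all but finitely many $u_r$ lie within $(b+N)/j$ of a compact subset of $U_{i_j}$. So $(u_r)$ is totally bounded, and a subsequence converges to some $u$.

As $C$ is closed, $u\in C_x$, and in particular $x\in\operatorname{dom}F$. Since $\theta_s\le\theta_{s_r}$, we obtain $h(x)(s)\le\theta_s(u)\le b$. Hence $h(x)(s)\le y(s)$ for every nonempty $s$. The inequality at $\emptyset$ follows from (3.2). ∎

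## 4. Characterization of multi-composed convex functions

Throughout this section, $F:X\to\mathbb R\cup\{+\infty\}$ is proper and convex.

**Theorem 4.1.** *The following statements are equivalent.*

(a) $F\in\mathcal M(X)$.

(b) *$F=\inf_z\Phi(\cdot,z)$ for some Banach space $Z$ and some $\Phi\in\Gamma(X\times Z)$.*

(c) *$F=y^*\circ h$, where $h$ is a layer with values in a Banach lattice and $y^*$ is a positive linear functional.*

(d) *There is $w:\operatorname{dom}F\to\mathbb R$, with $w(x)\ge1+\|x\|+|F(x)|$, such that*
$$F\Big(\sum_{k=1}^\infty\lambda_kx_k\Big)\le\sum_{k=1}^\infty\lambda_kF(x_k)$$
*whenever $x_k\in\operatorname{dom}F$, $\lambda_k\ge0$, $\sum_k\lambda_k=1$ and $\sum_k\lambda_kw(x_k)<\infty$.*

*Proof.* (a)⇒(d). Take $\Phi$ from Lemma 2.2. For $x\in\operatorname{dom}F$, choose a minimizer $z(x)$ and put $w(x)=1+\|x\|+|F(x)|+\|z(x)\|$. The series $\sum_k\lambda_k(x_k,z(x_k),F(x_k))$ converges absolutely, and its sum lies in the closed convex set $\operatorname{epi}\Phi$.

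(d)⇒(b). Let $Z$ be the space of functions $\lambda$ on $\operatorname{dom}F$ with finite norm $\sum_a|\lambda(a)|w(a)$. Put $\Phi(x,\lambda)=\sum_a\lambda(a)F(a)$ if
$$\lambda\ge0,\qquad\sum_a\lambda(a)=1,\qquad\sum_a\lambda(a)a=x,$$
and $\Phi(x,\lambda)=+\infty$ otherwise. The three sums are continuous and linear in $\lambda$, so $\Phi\in\Gamma(X\times Z)$. By (d), $\Phi(x,\lambda)\ge F(x)$. For $x\in\operatorname{dom}F$, the unit mass at $x$ gives equality.

(b)⇒(c). We may assume $Z\ne\{0\}$. Let $I$ consist of the nonempty finite subsets of $Z$, ordered by inclusion. Put $Z_i=\operatorname{span}i$ and $\tau_i=1/\operatorname{card}i$, and apply Lemma 3.2(1) and Theorem 3.3.

(c)⇒(a) is immediate. ∎

**Theorem 4.2.** *Let $Y$ be a separable non-quasi-reflexive Banach space. The following statements are equivalent.*

(a) $F\in\mathcal M_{\rm sep}(X)$.

(b) *$F=\inf_z\Phi(\cdot,z)$ for some separable Banach space $Z$ and some $\Phi\in\Gamma(X\times Z)$.*

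(c) $F\in\mathcal S(X,Y)$.

*The cone and the functional in* (c) *can be chosen independently of $X$ and $F$. For $Y=c_0$, the cone can be chosen to make $Y$ a Banach lattice under an equivalent norm.*

*Proof.* Lemma 2.2 gives (a)⇒(b), and (c)⇒(a) is immediate. For (b)⇒(c), take $I=\mathbb N$ and $\tau_i=1/i$, and let $Z_i$ be spanned by the first $i$ terms of a dense sequence. Apply Theorem 3.3 to the space from Lemma 3.2(2) or (3). That space does not depend on $X$ or $F$, and the functional is evaluation at $\emptyset$. ∎

**Theorem 4.3.** *Let $Y$ be an infinite-dimensional reflexive Banach space. The following statements are equivalent.*

(a) $F\in\mathcal M_{\rm ref}(X)$.

(b) *$\operatorname{epi}F=\operatorname{dom}W$ for some $W\in\Gamma(X\times\mathbb R)$.*

(c) $F\in\mathcal S(X,Y)$.

*The cone and the functional in* (c) *can be chosen independently of $X$ and $F$.*

*Proof.* (a)⇒(b). With $\Phi$ from Lemma 2.2, put
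$$W(x,t)=\inf\{\|z\|:\Phi(x,z)\le t\}.$$
This function is convex. Its domain is $\operatorname{epi}F$, because the minimum in Lemma 2.2 is attained. It is lower semicontinuous, because bounded sequences in $Z$ have weakly convergent subsequences and $\operatorname{epi}\Phi$ is weakly closed.

(b)⇒(c). Replacing $W$ by $W^++t^2$, we may assume $W(x,t)\ge t^2$. For $k\in\mathbb N$, define the convex function
$$G_k(x)=\inf_{t\in\mathbb R}\{t+2^{-k}W(x,t)\}.$$
An upper bound on the expression in braces bounds $|t|$ independently of $x$. Hence $G_k$ is lower semicontinuous. Its domain is $\operatorname{dom}F$, on which
$$0\le G_k(x)-F(x)\le2^{-k}W(x,F(x)).$$

Passing to a subspace, we may assume that $Y$ has a normalized basis $(e_k)_{k\ge0}$. Put
$$K=\{y:e_0^*(y)+e_k^*(y)\ge0\text{ for all }k\ge1\}.$$
Since $e_k^*(y)\to0$, the cone $K$ is pointed and $e_0^*\in K^*$. On $\operatorname{dom}F$, define
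$$h(x)=F(x)e_0+\sum_{k\ge1}(G_k(x)-F(x))e_k.$$
Then $F=e_0^*\circ h$, and
$$\operatorname{epi}h=\{(x,y):G_k(x)\le e_0^*(y)+e_k^*(y)\text{ for all }k\ge1\}$$
is closed and convex.

(c)⇒(a) is immediate. ∎

The finite-dimensional case requires two lemmas. The first handles cones that are not pointed.

**Lemma 4.4.** *Let $V$ and $Y$ be finite-dimensional ordered spaces, let $P$ be the cone of $V$, and put $L=P\cap(-P)$. Let $h:V\to Y^\bullet$ be a layer that is nondecreasing on its domain, and let $S$ be the closure of $S'=\operatorname{epi}h+(L\times\{0\})$. If $(v',y)\in S$, $v\in\operatorname{dom}h$ and $v\le v'$, then $h(v)\le y$.*

*Proof.* The relative interior of $S'$ is nonempty and invariant under $L\times\{0\}$, so it contains a point $(v_0,y_0)\in\operatorname{epi}h$. For $0<t<1$, the point $(1-t)(v',y)+t(v_0,y_0)$ lies in $S'$. Thus there is
$$v_t'\in\operatorname{dom}h\cap\big((1-t)v'+tv_0+L\big)\quad\text{with}\quad h(v_t')\le(1-t)y+ty_0.$$
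The point $v_t=(1-t)v+tv_0$ belongs to $\operatorname{dom}h$, and $v_t\le v_t'$. Hence $h(v_t)\le(1-t)y+ty_0$. Let $t\downarrow0$ and use the closedness of $\operatorname{epi}h$. ∎

**Lemma 4.5.** *In Definition 2.1, let $Y_1,\dots,Y_p$ be finite-dimensional, and put $w_i(x)=\operatorname{dist}(H_i(x),-K_i)$ for $1\le i\le p$. Suppose that $x_n\in\operatorname{dom}h_p$, $x_n\to x$, and every sequence $(w_i(x_n))_n$ is bounded. Then $x\in\operatorname{dom}h_p$, and*
$$w_i(x)\le\liminf_nw_i(x_n),\qquad g(H_1(x))\le\liminf_ng(H_1(x_n)).$$

*Proof.* The hypotheses pass to subsequences, so it suffices to prove the inequalities along some subsequence. Put $L_i=K_i\cap(-K_i)$, and let $\pi_i$ be a linear projection of $Y_i$ with kernel $L_i$. Write
$$y_{i,n}=\pi_iH_i(x_n),\qquad y_{p+1,n}=x_n,\qquad y_{p+1}=x.$$
Let $S_p=\operatorname{epi}h_p$. For $0\le i<p$, let $S_i$ be the closure of $\operatorname{epi}h_i+(L_{i+1}\times\{0\})$. Then $(y_{i+1,n},y_{i,n})\in S_i$ for $1\le i\le p$.

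We show, for $i=p,\dots,1$, that along a subsequence $y_{i,n}$ converges to some $y_i\ge H_i(x)$. Suppose that $y_{i+1,n}\to y_{i+1}$ and that $(y_{i,n})$ is unbounded. Along a subsequence, $\lambda_n=1/\|y_{i,n}\|\to0$ and $\lambda_ny_{i,n}\to e$, where $e$ is a unit vector in the range of $\pi_i$. Since $(w_i(x_n))$ is bounded, $e\in-K_i$. For any $v\in\operatorname{dom}h_i$,
$$(v,h_i(v)+e)=\lim_n\big[(1-\lambda_n)(v,h_i(v))+\lambda_n(y_{i+1,n},y_{i,n})\big]\in S_i.$$
This gives $e\in K_i$, directly if $i=p$ and by Lemma 4.4 otherwise. So $e\in\ker\pi_i$, a contradiction.

Thus a subsequence of $(y_{i,n})$ converges to some $y_i$, and $(y_{i+1},y_i)\in S_i$. For $i=p$, this says that $x\in\operatorname{dom}h_p$ and $H_p(x)\le y_p$. For $i<p$, Lemma 4.4 with $v=H_{i+1}(x)$ gives $H_i(x)\le y_i$.

The function $\operatorname{dist}(\cdot,-K_i)$ is continuous, nondecreasing and $L_i$-invariant, which yields the inequality for $w_i$. Finally, if $b>\liminf_ng(H_1(x_n))$, then $(y_1,b)\in S_0$, and Lemma 4.4 gives $g(H_1(x))\le b$. ∎

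**Theorem 4.6.** *The following statements are equivalent.*

(a) $F\in\mathcal M_{\rm fin}(X)$.

(b) *There is $w\in\Gamma(X)$ with $\operatorname{dom}w=\operatorname{dom}F$ such that the restriction of $F$ to each sublevel set of $w$ is lower semicontinuous.*

(c) *$F$ is the first coordinate of a layer with values in $\mathbb R^2$, ordered by $\mathbb R^2_+$.*

*Proof.* Assume (a). On $\operatorname{dom}F$, define the convex function
$$w=f^++\operatorname{dist}(\psi(\cdot),-K_0)+\sum_{i=1}^pw_i,$$
and put $w=+\infty$ elsewhere. Let $x_n\to x$ with $w(x_n)\le b$. Each summand is then bounded along the sequence. Apply Lemma 4.5 to $g\circ H_1$ and to $\varphi\circ\psi$, and use the lower semicontinuity of $f$. We obtain $w(x)\le b$ and $F(x)\le\liminf_nF(x_n)$, which proves (b).

For (b)⇒(c), take the layer $(F,w)$. The implication (c)⇒(a) is immediate. ∎

**Corollary 4.7.** *For every Banach space $X$,*
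$$\Gamma(X)\subseteq\mathcal M_{\rm fin}(X)\subseteq\mathcal M_{\rm ref}(X)\subseteq\mathcal M_{\rm sep}(X)\subseteq\mathcal M(X). \tag{4.1}$$
*Let $Y$ be either reflexive of dimension at least two, or separable and non-quasi-reflexive. Then every multi-composed function whose intermediate spaces all equal $Y$ belongs to $\mathcal S(X,Y)$.*

*Proof.* The third inclusion follows from Theorem 4.3 with $Y=\ell_2$, and the others are clear. The last assertion follows from Theorems 4.2, 4.3 and 4.6. ∎

**Remark 4.8.** The formula of [12, Theorem 4.6] and its one-layer case [12, Corollary 4.9] therefore apply to exactly the same functions. The advantage of the general formula is that it is expressed through the given layers.

## 5. Applications

We first make the four classes explicit on $\mathbb R^n$. We then show that non-quasi-reflexivity cannot be dropped from Theorem 4.2.

### 5.1. Multi-composed functions of finitely many variables

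A nonempty subset of a Polish space is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Equivalently, it is a Borel image of a Borel subset of a Polish space. Parts (1) and (2) of the next lemma are classical; see [17] and [11], respectively.

**Lemma 5.1.** *Let $A\subseteq\mathbb R^d$ be nonempty and convex.*

1. *The mean of an integrable random vector with values in $A$ belongs to $A$.*
2. *If $A$ is $\sigma$-compact, it is the domain of a function in $\Gamma(\mathbb R^d)$.*
3. *If $A$ is analytic, it is the projection of a closed convex subset of $\mathbb R^d\times Z$ for some separable Banach space $Z$.*

*Proof.* (1) The mean lies in the closure of $A$. If it is not in the relative interior, take a supporting hyperplane through it that does not contain $A$. The random vector lies in this hyperplane almost surely, and induction on $\dim A$ applies.

For (2) and (3), let $M$ be a Polish space, $\beta:M\to A$ a continuous surjection, and $\rho\ge|\beta|^2$ a continuous function on $M$. We use the following standard fact. If probability measures $\mu_n$ converge narrowly to $\mu$ and $\int\rho\,d\mu_n\le r_n\to r\in\mathbb R$, then
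$$\int\rho\,d\mu\le r,\qquad\int\beta\,d\mu_n\to\int\beta\,d\mu. \tag{5.1}$$
The second assertion follows from uniform integrability.

(2) Write $A=\bigcup_kA_k$ with $A_k$ compact. Let $M$ be the disjoint union of the $A_k$, let $\beta$ be the natural map, and put $\rho=k+|\beta|^2$ on $A_k$. Define
$$W(a)=\inf\Big\{\int\rho\,d\mu:\ \mu\text{ a probability measure on }M,\ \int\beta\,d\mu=a\Big\}.$$
This function is convex, and its domain is $A$ by (1). Since $\rho$ has compact sublevel sets, Prokhorov's theorem and (5.1) show that $W$ is lower semicontinuous.

(3) Take $M=\mathbb N^{\mathbb N}$ and $\rho=|\beta|^2$. Let $T$ be the set of finite sequences in $\mathbb N$, and let $N_s$ be the cylinder determined by $s\in T$. For a probability measure $\mu$, put
$$\widehat\mu=(2^{-|s|}\mu(N_s))_{s\in T}\in\ell_1(T).$$
Suppose that $\widehat\mu_n$ converges in norm. The limits $m(s)=\lim_n\mu_n(N_s)$ satisfy $m(\emptyset)=1$ and $m(s)=\sum_km(sk)$. They therefore define a probability measure $\mu$, and $\widehat\mu_n\to\widehat\mu$. Every open set is a countable disjoint union of cylinders, so Fatou's lemma and the portmanteau theorem give $\mu_n\to\mu$ narrowly. By (5.1), the convex set
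$$\Big\{\Big(\int\beta\,d\mu,\ \widehat\mu,\ r\Big):\int\rho\,d\mu\le r\Big\}\subseteq\mathbb R^d\times\ell_1(T)\times\mathbb R$$
is closed. By (1), it projects onto $A$. ∎

**Theorem 5.2.** *Let $F$ be a proper convex function on $\mathbb R^n$, and let $\operatorname{cl}F$ be its lower semicontinuous hull. Then:*

1. $F\in\mathcal M(\mathbb R^n)$;
2. *$F\in\mathcal M_{\rm sep}(\mathbb R^n)$ if and only if $\operatorname{epi}F$ is analytic;*
3. *$F\in\mathcal M_{\rm ref}(\mathbb R^n)$ if and only if $\operatorname{epi}F$ is $\sigma$-compact;*
4. *$F\in\mathcal M_{\rm fin}(\mathbb R^n)$ if and only if $\operatorname{dom}F$ is $\sigma$-compact and $F=\operatorname{cl}F$ on $\operatorname{dom}F$.*

*Proof.* (1) Lemma 5.1(1), applied to $\operatorname{epi}F$, gives Theorem 4.1(d) with $w(x)=1+|x|+|F(x)|$.

(2) Necessity follows from Lemma 2.2. Conversely, let $C$ be the set given by Lemma 5.1(3) for $A=\operatorname{epi}F$. Then $F(x)=\inf_{t,z}\{t+\delta_C(x,t,z)\}$, and Theorem 4.2 applies.

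(3) The domain of a lower semicontinuous function on a Euclidean space is $\sigma$-compact. Combine this with Lemma 5.1(2) and Theorem 4.3.

(4) Sufficiency follows from Lemma 5.1(2) and Theorem 4.6. Conversely, take $w$ as in Theorem 4.6(b). Its domain $\operatorname{dom}F$ is $\sigma$-compact. Let $x\in\operatorname{dom}F$, and let $x_0$ be a relative interior point of $\operatorname{dom}F$. Since $w$ is bounded above on the segment $[x,x_0]$,
$$F(x)\le\lim_{t\downarrow0}F((1-t)x+tx_0)=\operatorname{cl}F(x),$$
where the equality is [16, Theorem 7.5]. ∎

**Remark 5.3.** All inclusions in (4.1) are strict for $X=\mathbb R^2$. For a subset $S$ of the unit circle, let $D_S$ be the union of $S$ and the open unit disc. This set is convex. The first, third and fourth inclusions are shown to be strict by $\delta_{D_S}$, with $S$ respectively empty, analytic but not $\sigma$-compact, and not analytic. For the second, use $(x_1,x_2)\mapsto F_0(x_1)$, with $F_0$ from (3.1).

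### 5.2. A characterization of quasi-reflexive spaces

The inverse of a bounded injective operator between separable Banach spaces is always Borel, and quasi-reflexivity governs how high its Borel class can be; see [18] and [13, §3]. For layers, it decides whether they must be Borel at all. Our argument uses the symmetry of order intervals. A related role of symmetry in quasi-reflexive spaces appears in [14, Theorem 3].

We use three facts about Polish spaces [10, 14.7, 15.2 and 18.18].

- **(D1)** Disjoint analytic sets can be separated by a Borel set.
- **(D2)** An injective Borel image of a Borel set is Borel.
- **(D3)** If a Borel subset of a product has $\sigma$-compact vertical sections, its projection on the first factor is Borel.

**Lemma 5.4.** *Let $X$ be separable, and let $Y$ be separable, quasi-reflexive and ordered by a pointed convex cone $K$. Then every layer $h:X\to Y^\bullet$ has a Borel graph in $X\times Y$.*

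*Proof.* Choose a bounded linear map $q:Y^{**}\to\mathbb R^m$ with kernel $Y$. The space $Y^{**}$ is separable, so its unit ball $B$, with the weak-star topology, is compact and metrizable. Every norm-open subset of $B$ is a countable union of intersections of $B$ with closed balls, and hence is $\sigma$-compact. In particular, $q$ is Borel on $B$.

Put $\Omega=\operatorname{epi}h$. Let $\widetilde\Omega$ and $\widetilde K$ be the closures of $\Omega$ and $K$ in $X\times(Y^{**},w^*)$ and $(Y^{**},w^*)$, respectively. For $\omega=(x,y)\in\Omega$, put
$$A_\omega=\{a\in\widetilde K:(x,y-a)\in\widetilde\Omega\}.$$
This set is convex and weak-star closed, and it contains $0$. Since closed convex sets are weakly closed,
$$J_\omega:=A_\omega\cap Y=\{a\in Y:0\le a\le y-h(x)\}.$$
Thus $\omega$ belongs to the graph of $h$ exactly when $J_\omega=\{0\}$.

Let $V_\omega$ be the largest linear subspace of the convex cone generated by $q(A_\omega)$. For a subspace $V\subseteq\mathbb R^m$, put
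$$A(\omega,V)=A_\omega\cap B\cap q^{-1}(V).$$
Then $V\subseteq V_\omega$ exactly when $q(A(\omega,V))$ is a neighbourhood of $0$ in $V$.

*Step 1: $A(\omega,V_\omega)$ is compact.* The weak-star closure $\widetilde J$ of $J_\omega$ lies in $A_\omega$. It is invariant under $a\mapsto y-h(x)-a$, which changes the sign of $q$. Hence $q(\widetilde J)\subseteq V_\omega$.

Choose a polytope $P\subseteq A(\omega,V_\omega)$ such that $q(P)$ is a neighbourhood of $0$ in $V_\omega$. Then choose $t>0$ with $-tq(A(\omega,V_\omega))\subseteq q(P)$. Let $a_n\in A(\omega,V_\omega)$ converge weak-star to $a$, so that $a\in A_\omega\cap B$. Pick $c_n\in P$ with $q(c_n)=-tq(a_n)$. We may assume that $c_n\to c\in P$. Since $(ta_n+c_n)/(1+t)\in J_\omega$, we have $(ta+c)/(1+t)\in\widetilde J$. Therefore $q(a)\in V_\omega$.

*Step 2: $V_\omega$ depends on $\omega$ in a Borel way.* Let $\mathbb G_d$ be the Grassmannian of $d$-dimensional subspaces of $\mathbb R^m$, and put
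$$\Omega_d=\{\omega:\dim V_\omega\le d\},\qquad R_d=\{(\omega,V_\omega):\dim V_\omega=d\}.$$
We prove by downward induction that these sets are Borel. We have $\Omega_m=\Omega$. Suppose that $\Omega_d$ is Borel.

The relation $a\in A(\omega,V)$ is Borel on $\Omega_d\times\mathbb G_d\times B$. A pair $(\omega,V)\in\Omega_d\times\mathbb G_d$ lies in $R_d$ exactly when there are a basis $v_1,\dots,v_d$ of $V$ and points $a_j^\pm\in A(\omega,V)$ with $q(a_j^\pm)=\pm v_j$. So $R_d$ is analytic. The pairs for which $A(\omega,V)$ is not compact also form an analytic set, since noncompactness means that some sequence in $A(\omega,V)$ converges to a point outside it. By Step 1 and (D1), there is a Borel set $G$ with $R_d\subseteq G\subseteq\Omega_d\times\mathbb G_d$ on which $A(\omega,V)$ is compact.

For $\lambda\in Y^{***}$, put
$$\sigma_\lambda(\omega,V)=\sup\{\lambda(a):a\in A(\omega,V)\}.$$
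On $G$, the sets $\{a\in A(\omega,V):\lambda(a)>b\}$ are $\sigma$-compact. Hence $\sigma_\lambda$ is Borel on $G$ by (D3). Let $P_V$ be the orthogonal projection onto $V$. A pair $(\omega,V)\in G$ belongs to $R_d$ exactly when there is a rational $r>0$ such that
$$\sigma_{\langle\xi,q\rangle}(\omega,V)\ge r|P_V\xi|\qquad\text{for all }\xi\in\mathbb Q^m.$$
Indeed, this says that the closure of the bounded convex set $q(A(\omega,V))$ contains a ball of $V$ centred at $0$. Thus $R_d$ is Borel. By (D2), its projection on $\Omega$ is Borel, and hence so is $\Omega_{d-1}$.

*Step 3: conclusion.* Let $(\omega,V)\in R_d$ and $y^*\in Y^*$. The concave function
$$v\mapsto\sup\{\langle y^*,a\rangle:a\in A(\omega,V),\ q(a)=v\}$$
is finite near $0$ in $V$, so it has a supergradient at $0$. Together with continuity in $\xi$, this gives
$$\sup_{a\in J_\omega\cap B}\langle y^*,a\rangle=\inf_{\xi\in\mathbb Q^m}\sigma_{y^*+\langle\xi,q\rangle}(\omega,V).$$
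The left side is therefore Borel on $R_d$. It vanishes for all $y^*$ in a countable dense subset of $Y^*$ exactly when $J_\omega=\{0\}$. So the pairs in $R_d$ with $J_\omega=\{0\}$ form a Borel set. By (D2), its projection on $\Omega$ is Borel. The union of these projections over $d=0,\dots,m$ is the graph of $h$. ∎

**Theorem 5.5.** *Let $X$ be separable. Every multi-composed function on $X$ whose intermediate spaces are separable and quasi-reflexive is Borel.*

*Proof.* Put $L_i=K_i\cap(-K_i)$. Composing $h_i$ with the quotient map gives a layer with values in the separable quasi-reflexive space $Y_i/L_i$, ordered by a pointed cone. By Lemma 5.4 and (D2), the sets $\operatorname{dom}h_i$ and
$$M_i=\{(v,y):v\in\operatorname{dom}h_i,\ y\in h_i(v)+L_i\}$$
are Borel.

By monotonicity, if $1\le i<p$ and two points of $\operatorname{dom}h_i$ are congruent modulo $L_{i+1}$, their images are congruent modulo $L_i$. Likewise, $g$ takes equal values at points of its domain that are congruent modulo $L_1$. Hence $g(H_1(x))=r\in\mathbb R$ exactly when there are $y_1,\dots,y_p$ such that, with $y_{p+1}=x$,
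$$(y_{i+1},y_i)\in M_i\quad(1\le i\le p),\qquad g(y_1)=r.$$
So $g\circ H_1$ has an analytic graph. For each real $b$, the sets $\{g\circ H_1<b\}$ and $\{b\le g\circ H_1<\infty\}$ are analytic and partition the Borel set $\operatorname{dom}h_p$. They are Borel by (D1). The same argument applies to $\varphi\circ\psi$, and $f$ is Borel. ∎

**Corollary 5.6.** *For a separable Banach space $Y$, the following statements are equivalent.*

(a) *$Y$ is not quasi-reflexive.*

(b) *$\mathcal S(X,Y)=\mathcal M_{\rm sep}(X)$ for every Banach space $X$.*

(c) *For some convex cone in $Y$, there is a layer $h:\mathbb R^2\to Y^\bullet$ whose domain is not Borel.*

*Proof.* Theorem 4.2 gives (a)⇒(b). For (b)⇒(c), apply Theorem 5.2(2) to $\delta_{D_S}$, with $S$ analytic and not Borel. Under (c), the multi-composed function $0\circ h=\delta_{\operatorname{dom}h}$ is not Borel, so Theorem 5.5 gives (a). ∎

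**Remark 5.7.** We do not know whether the last assertion of Corollary 4.7 holds when $Y$ is quasi-reflexive but not reflexive, for instance when $Y$ is the James space.

## References

[1] C. Amara and M. Ciligot-Travain, *Lower CS-closed sets and functions*, J. Math. Anal. Appl. **239** (1999), 371–389.

[2] A. V. Arhangel'skiĭ and S. P. Franklin, *Ordinal invariants for topological spaces*, Michigan Math. J. **15** (1968), 313–320.

[3] R. I. Boţ, E. R. Csetnek and G. Wanka, *Sequential optimality conditions for composed convex optimization problems*, J. Math. Anal. Appl. **342** (2008), 1015–1025.

[4] J. V. Burke, T. Hoheisel and Q. V. Nguyen, *A study of convex convex-composite functions via infimal convolution with applications*, arXiv:1907.08318.

[5] P. Civin and B. Yood, *Quasi-reflexive spaces*, Proc. Amer. Math. Soc. **8** (1957), 906–911.

[6] W. J. Davis and W. B. Johnson, *Basic sequences and norming subspaces in non-quasi-reflexive Banach spaces*, Israel J. Math. **14** (1973), 353–367.

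[7] A. Gissler and T. Hoheisel, *A note on the K-epigraph*, arXiv:2107.00117.

[8] S.-M. Grad, G. Wanka and O. Wilfer, *Duality and ε-optimality conditions for multi-composed optimization problems with applications to fractional and entropy optimization*, Pure Appl. Funct. Anal. **2** (2017), 43–63.

[9] W. E. Kaufman, *Semiclosed operators in Hilbert space*, Proc. Amer. Math. Soc. **76** (1979), 67–73.

[10] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[11] V. Klee, *Some characterizations of convex polyhedra*, Acta Math. **102** (1959), 79–107.

[12] M. Laghdir, I. Dali and M. B. Moustaid, *A generalized sequential formula for subdifferential of multi-composed functions defined on Banach spaces and applications*, Pure Appl. Funct. Anal. **5** (2020), 999–1023.

[13] M. I. Ostrovskii, *Weak\* sequential closures in Banach space theory and their applications*, in: General Topology in Banach Spaces, Nova Science, New York, 2001, 21–34; arXiv:math/0203139.

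[14] M. I. Ostrovskii, *Weak\* closures and derived sets in dual Banach spaces*, arXiv:1003.5176.

[15] T. Pennanen, *Graph-convex mappings and K-convex functions*, J. Convex Anal. **6** (1999), 235–266.

[16] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] H. Rubin and O. Wesler, *A note on convexity in Euclidean n-space*, Proc. Amer. Math. Soc. **9** (1958), 522–523.

[18] J. Saint-Raymond, *Espaces à modèle séparable*, Ann. Inst. Fourier (Grenoble) **26** (1976), 211–256.

[19] L. Thibault, *Sequential convex subdifferential calculus and sequential Lagrange multipliers*, SIAM J. Control Optim. **35** (1997), 1434–1444.

[20] G. Wanka and O. Wilfer, *A Lagrange duality approach for multi-composed optimization problems*, TOP **25** (2017), 288–313.
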